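# Limit values of the Douglas–Rachford sequences for semialgebraic convex problems with a duality gap and application to sequential optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the value computed by the Douglas–Rachford method when no constraint qualification holds and a duality gap is allowed. We consider feasible problems $\min(f+g)$ on $\mathbb R^n$ with $f,g$ proper, closed, convex and semialgebraic, a class that contains every feasible semidefinite program. To each problem we attach a convex function $\psi$ of one variable, its gap profile. If $\psi\equiv-\infty$, the objective values tend to $-\infty$. Otherwise, for step size $\gamma$ and every starting point, they converge to $\psi(\sigma_\gamma)$, where $\sigma_\gamma$ minimizes $\psi(\sigma)+\sigma^2/\gamma$, and the dual values converge to $\psi(\sigma_\gamma)+2\sigma_\gamma^2/\gamma$. This explains the step size thresholds observed numerically by Ryu, Liu and Yin. The proof rests on a Puiseux expansion, with logarithmic error, of the orbits of semialgebraic nonexpansive mappings. For semialgebraic vector and fractional problems with finite profile, we identify exactly which approximate solutions the computed multipliers certify.

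**AMS subject classifications (2020):** Primary 90C25; Secondary 90C46, 90C22, 90C29, 47H09.

**Keywords:** Sequential optimality conditions; Duality gap; Douglas–Rachford method; ADMM; Semialgebraic mappings.

## 1 Introduction

Convex problems with cone constraints often have no Lagrange multiplier, and their primal and dual values may differ. Sequential optimality conditions remain valid in this situation. They were developed by Thibault [18] and by Jeyakumar, Lee and Dinh [11]. Ed-dahdah, Laghdir, Echchaabaoui and Mabrouk [10] obtained such conditions for approximate solutions of vector and fractional problems. These results assert that certain sequences of subgradients exist. They leave open whether the sequences produced by an algorithm have the required properties.

We study this question for the problem
$$(P_0)\qquad p^*:=\inf_{x\in\mathbb R^n} f(x)+g(x),$$
whose dual value is $d^*:=\sup_u\{-f^*(u)-g^*(-u)\}$. The Douglas–Rachford method [12, 9], with step size $\gamma>0$ and relaxation $\lambda\in(0,2)$, is
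$$x_k=\operatorname{prox}_{\gamma f}(z_k),\qquad y_k=\operatorname{prox}_{\gamma g}(2x_k-z_k),\qquad z_{k+1}=z_k-\lambda(x_k-y_k).\tag{1}$$
It produces the subgradients
$$u_k=\frac{z_k-x_k}{\gamma}\in\partial f(x_k),\qquad v_k=\frac{2x_k-z_k-y_k}{\gamma}\in\partial g(y_k).$$
What these sequences prove about $(P_0)$ depends on the limits of $f(x_k)+g(y_k)$ and of $-f^*(u_k)-g^*(v_k)$.

The classical theory assumes a primal-dual solution. Without one, Pazy's theorem [13] gives the limit of $z_k/k$. Bauschke and Moursi [3] treated inconsistent problems whose minimally perturbed version has a primal-dual solution. For feasible problems with $d^*=p^*$, Ryu, Liu and Yin [16] proved that the lower limit of the objective values, and the limit of their averages, equal $p^*$. For $d^*<p^*$, they solved one example and reported experiments on others [16, Section 6]. In these experiments the values appear to converge, sometimes strictly inside the gap, and sometimes to $d^*$ once $\gamma$ passes a threshold. They left this behavior unexplained.

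Our aim is to prove that the limit exists for all feasible semialgebraic problems, and to compute it. We introduce the *gap profile*
$$\psi(\sigma):=\lim_{R\to\infty}\ \inf\Big\{f(x)+g(y):\ |x|\le\sigma R,\ \ |x-y|\le\frac{\sigma}{R}\Big\},\qquad\sigma>0.\tag{2}$$
When $\psi$ is finite, Theorem 2 shows that the limit is the value reached by one proximal step on $\psi$ from the origin. The limit is independent of $z_0$ and $\lambda$, and the convergence concerns the iterates themselves, not their averages.

Two earlier ideas are close to ours. Tsuchiya, Lourenço, Muramatsu and Okuno [19] perturbed a semidefinite program and its dual simultaneously. They obtained limiting values between $d^*$ and $p^*$ and related them to infeasible interior point methods. The profile (2) is in the same spirit. Bewley and Kohlberg [4] approximated the values of a finite stochastic game up to $O(\log k)$ by a Puiseux polynomial that nearly solves the recursion. Theorem 1 follows their strategy and extends their conclusion to every semialgebraic nonexpansive mapping $T$. For such mappings, the convergence of $T^kz/k$ is due to Bolte, Gaubert and Vigeral [6].

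Section 2 fixes the notation and recalls the tools. Section 3 proves the limit formula and transfers it to the alternating direction method of multipliers (ADMM). Section 4 derives approximate optimality conditions for a constrained vector problem. Section 5 treats fractional and semidefinite programs and ends with three examples.

## 2 Notations, definitions, and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\delta_C$ for the indicator function of $C$, $f^*$ for the conjugate and $\partial_\alpha f$ for the $\alpha$-subdifferential. We put $N_\alpha(x,C):=\partial_\alpha\delta_C(x)$. Throughout, $f,g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper, closed and convex. We assume that $(P_0)$ is *feasible* and fix $x^0\in\operatorname{dom}f\cap\operatorname{dom}g$.

**Definition 1.** A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A mapping is semialgebraic if its graph is. A *Puiseux polynomial* is a finite sum $\sum_j c_jt^{\alpha_j}$ with vector coefficients and positive rational exponents.

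We use the following standard facts (see [5]).

- **(A1)** Sets and mappings defined from semialgebraic ones by first-order formulas are semialgebraic.
- **(A2)** Every real semialgebraic function $h$ satisfies $Q(\xi,h(\xi))\equiv0$ for some nonzero polynomial $Q$.
- **(A3)** For large $t$, a semialgebraic curve has a convergent expansion $\sum_{i\le m}c_it^{i/N}$, which may be differentiated term by term.

**Definition 2.** A *primal-dual point* is a quadruple $\pi=(x,y,u,v)$ with $u\in\partial f(x)$ and $v\in\partial g(y)$. Its *residuals* are $r:=x-y$ and $s:=u+v$. Its primal, dual and Lagrangian values are
$$F:=f(x)+g(y),\qquad G:=-f^*(u)-g^*(v),\qquad \ell:=F-\langle u,r\rangle=G+\langle s,y\rangle .$$

The last identity is the Young–Fenchel equality. Accents and indices on $\pi$ carry over to all these quantities.

**Lemma 1.** Let $\pi,\pi'$ be primal-dual points and let $\xi,\eta\in\mathbb R^n$. Then
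$$\ell-\ell'\le\langle u'-u,r'\rangle+\langle s,y-y'\rangle,\tag{3}$$
$$F\le(f+g)(x^0)+\langle u,r\rangle+\langle s,y-x^0\rangle,\tag{4}$$
$$f(\xi)+g(\eta)\ge G+\langle s,\xi\rangle-\langle v,\xi-\eta\rangle.\tag{5}$$

*Proof.* The subgradient inequalities give
$$F-f(\xi)-g(\eta)\le\langle u,r-(\xi-\eta)\rangle+\langle s,y-\eta\rangle .$$
Take $(\xi,\eta)=(x',y')$ for (3) and $\xi=\eta=x^0$ for (4). Inequality (5) is the sum of two Young–Fenchel inequalities. □

Let $\pi(z)$ be the primal-dual point that (1) associates with $z$, and let $r(z)$ be its primal residual. The mapping $\pi(\cdot)$ is Lipschitz, and it is semialgebraic if $f$ and $g$ are. At $\pi(z)$ we have $z=x+\gamma u$ and $r=\gamma s$.

The iteration reads $z_{k+1}=Tz_k$ with $Tz:=z-\lambda r(z)$. Since $r(\cdot)$ is firmly nonexpansive [1, 12],
$$|Tz-Tz'|^2\le|z-z'|^2-\lambda(2-\lambda)|r(z)-r(z')|^2.\tag{6}$$
In particular, $T$ is nonexpansive and $|r(z_k)|$ is nonincreasing.

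Let $m(\sigma,R)$ be the infimum in (2), and call a pair $(x,y)$ *admissible* if it satisfies the two constraints there. The function $m$ is convex and nonincreasing in $\sigma$, and it is finite for large $R$. If $f$ and $g$ are semialgebraic, the limit (2) exists by (A1) and (A3). Every pair $(x,x)$ is admissible for large $R$, and
$$f(x)+g(y)\ge-f^*(u)-g^*(-u)+\langle u,x-y\rangle\quad\text{for all }u.$$
Hence
$$d^*\le\psi(\sigma)\le p^*<+\infty .$$
We put $\psi(0):=\lim_{\sigma\downarrow0}\psi(\sigma)$.

## 3 Limit formula for the Douglas–Rachford sequences

We first construct a semialgebraic curve that is almost an orbit. We then show that the values along the true orbit and along this curve have the same limit, and we compute that limit.

**Theorem 1.** Let $T:\mathbb R^n\to\mathbb R^n$ be semialgebraic and nonexpansive for some norm $\|\cdot\|$. There exist a Puiseux polynomial $S$ with exponents in $(0,1]$ and a semialgebraic curve $\hat z(t)=S(t)+O(1)$ such that
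$$T\hat z(t)=\hat z(t+1)+O(1/t).\tag{7}$$
For every $z$ we have $T^kz=S(k)+O(\log k)$. Moreover, $S=0$ if and only if $T$ has a fixed point.

*Proof.* For $t>0$, let
$$\Gamma_t:=\{(z,\,t(Tz-z)):z\in\mathbb R^n\}\subset\mathbb R^{2n},$$
and let $h_t(\xi)$ be the Euclidean distance from $\xi$ to $\Gamma_t$. This function is semialgebraic in $(t,\xi)$ and 1-Lipschitz in $\xi$. We look for $S$ such that $h_t(S(t),tS'(t))$ stays bounded.

*Step 1: a correction.* Let $\xi=(p,q)$ and $\beta>0$. The condition $\xi+(e,\beta e)\in\Gamma_t$ is equivalent to
$$e=\frac{tT(p+e)-tp-q}{t+\beta}.$$
By the contraction principle it has a unique solution $e=E_\beta(t,\xi)$, which is semialgebraic in $(t,\xi)$.

Put $z=p+e$. For every $(z',w')\in\Gamma_t$,
$$(t+\beta)(z-z')-t(Tz-Tz')=\beta(p-z')-(q-w').$$
The left side has norm at least $\beta\|z-z'\|$. Therefore $\|e\|\le2\|p-z'\|+\|q-w'\|/\beta$. Also $h_t(\xi)\le|(e,\beta e)|$. Hence there is a constant $C_\beta$, independent of $t$ and $\xi$, such that
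$$C_\beta^{-1}h_t(\xi)\le|E_\beta(t,\xi)|\le C_\beta h_t(\xi).\tag{8}$$

*Step 2: the recursion.* Start from $S_0=0$. Given $S_j$, put $\xi_j(t):=(S_j(t),tS_j'(t))$. Stop if $h_t(\xi_j(t))$ is bounded as $t\to\infty$.

Otherwise, by (A3), this function has exact order $t^{\alpha_j}$ for some rational $\alpha_j>0$. By (8) and (A3),
$$E_{\alpha_j}(t,\xi_j(t))=c_jt^{\alpha_j}+o(t^{\alpha_j}),\qquad c_j\neq0 .$$
Put $S_{j+1}:=S_j+c_jt^{\alpha_j}$ and $b_j:=(c_j,\alpha_jc_j)$. Then
$$\xi_{j+1}(t)=\xi_j(t)+t^{\alpha_j}b_j,\qquad h_t(\xi_{j+1}(t))=o(t^{\alpha_j}).$$
So the exponents decrease strictly. Since $h_t(0)\le t|T0|$, they are at most $1$.

*Step 3: the recursion stops.* Suppose it does not. We show by a Newton polygon argument that the $\alpha_j$ have a common denominator. This is impossible for an infinite, strictly decreasing, positive sequence.

By (A2), choose a polynomial $Q\ne0$ with $Q(t,\xi,h_t(\xi))\equiv0$. For $\eta=(\xi,\tau)\in\mathbb R^{2n}\times\mathbb R$, put
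$$Q^j(t,\eta):=Q\big(t,\ \xi_j(t)+t^{\alpha_j}\xi,\ t^{\alpha_j}\tau\big).$$
This is a nonzero finite sum of rational powers of $t$ whose coefficients are polynomials in $\eta$. Let $t^{\rho_j}Q_j(\eta)$ be the term with the largest exponent. Let $m_j$ be the degree of $Q_j$, and let $\mu_j\le m_j$ be its order of vanishing at $\bar b_j:=(b_j,0)$.

We claim that $m_{j+1}\le\mu_j$. Write
$$t^{-\rho_j}Q^j(t,\bar b_j+\eta)=\sum_iH_i(t,\eta),$$
with $H_i$ homogeneous of degree $i$ in $\eta$. All exponents of $t$ here are nonpositive, and the exponent $0$ occurs in $H_{\mu_j}$. With $\omega:=\alpha_j-\alpha_{j+1}>0$, we have
$$t^{-\rho_j}Q^{j+1}(t,\eta)=\sum_it^{-i\omega}H_i(t,\eta).$$
The exponent $-\mu_j\omega$ occurs in this sum, and all terms with $i>\mu_j$ have smaller exponents. This proves the claim.

Consequently, there is an integer $m$ with $m_j=\mu_j=m$ for all large $j$. Fix such a $j$. Then $Q_j(\eta)=H(\eta-\bar b_j)$ for a nonzero homogeneous polynomial $H$ of degree $m$.

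Next we show that the derivative $\partial_{\bar b_j}H$ of $H$ along $\bar b_j$ is not the zero polynomial. By (A3), the limit
$$\bar h(\xi):=\lim_{t\to\infty}t^{-\alpha_j}h_t\big(\xi_j(t)+t^{\alpha_j}\xi\big)$$
exists for every $\xi$. It is finite and 1-Lipschitz, and
$$Q_j(\xi,\bar h(\xi))\equiv0,\qquad \bar h(0)>0=\bar h(b_j).$$
Suppose that $\partial_{\bar b_j}H=0$. Then $Q_j(\xi+\theta b_j,\cdot)=Q_j(\xi,\cdot)$ for all real $\theta$. For $\xi$ in a dense set, this polynomial in one variable is nonzero. For such $\xi$, the continuous function $\theta\mapsto\bar h(\xi+\theta b_j)$ takes values in a finite set of roots, so it is constant. By density, $\bar h(b_j)=\bar h(0)$, a contradiction.

Thus the homogeneous parts of $Q_j$ of degrees $m$ and $m-1$, namely $H$ and $-\partial_{\bar b_j}H$, are both nonzero. Let $N$ be a common denominator of $\alpha_0,\dots,\alpha_{j-1}$. By Taylor's formula, the part of $Q^j$ of degree $i$ in $\eta$ has all its exponents in $i\alpha_j+N^{-1}\mathbb Z$. So $\rho_j$ belongs to this set for both $i=m$ and $i=m-1$, which gives $\alpha_j\in N^{-1}\mathbb Z$. By induction, the same $N$ serves for all later exponents. This is the required contradiction.

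*Step 4: conclusion.* Let $S=S_j$ be the last polynomial. Put $e(t):=E_1(t,\xi_j(t))$ and $\hat z:=S+e$. By (8), $e$ is bounded. By its definition,
$$T\hat z(t)-\hat z(t)=S'(t)+e(t)/t .$$
By (A3), both $S''$ and $e'$ are $O(1/t)$, and (7) follows. Nonexpansiveness now gives
$$\|T^{k+1}z-\hat z(k+1)\|\le\|T^kz-\hat z(k)\|+O(1/k),$$
so $T^kz=S(k)+O(\log k)$.

If $S=0$, then $\hat z(t)$ converges, and its limit is a fixed point by (7). If $T$ has a fixed point, then $h_t(0)$ is bounded and the recursion stops at $S_0=0$. □

**Remark 1.** The logarithm cannot be removed. The mapping $Tz=z+1+1/\max(z,1)$ on $\mathbb R$ has orbits $k+\log k+O(1)$.

Theorem 1 also shows that $T^kz/|T^kz|$ converges whenever $T$ is semialgebraic, nonexpansive and has no fixed point. For Euclidean nonexpansive mappings without fixed points, such convergence was conjectured in [2]. It fails in general [15].

From now on, $T$ is the Douglas–Rachford mapping. The next two lemmas do not require $f$ and $g$ to be semialgebraic.

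**Lemma 2.** Let a curve $\hat z$ satisfy (7) and $r(\hat z(t))=O(t^{\alpha-1})$. Then every sequence (1) satisfies
$$z_k-\hat z(k)=O(\log k),\qquad r(z_k)=O\big(k^{\alpha-1}+k^{-1/2}\log k\big).$$

*Proof.* As in Step 4, $\epsilon_k:=|z_k-\hat z(k)|=O(\log k)$. By (6) and (7),
$$\lambda(2-\lambda)|r(z_j)-r(\hat z(j))|^2\le\epsilon_j^2-\epsilon_{j+1}^2+O(j^{-1}\log j).$$
The sum of the right sides over $k/2\le j\le k$ is $O(\log^2k)$. So some $j$ in this range satisfies $|r(z_j)-r(\hat z(j))|=O(k^{-1/2}\log k)$. Finally, $|r(z_k)|\le|r(z_j)|$. □

In a duality gap the subgradients can have order $\sqrt k$. An error $O(\log k)$ in the points therefore gives no direct control of the values. We obtain this control by comparing each iterate with slightly earlier and slightly later points of the curve.

**Lemma 3.** Let $\hat\pi(t)$ be a semialgebraic curve of primal-dual points such that $\hat F(t)$ is semialgebraic and
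$$\hat\pi(t)=O(\sqrt t),\qquad |\hat r(t)|+|\hat s(t)|=O(1/\sqrt t).$$
Then $\hat\ell(t)$ has a finite limit $\ell_\infty$, and $\langle\hat u,\hat r\rangle$ and $\langle\hat s,\hat y\rangle$ have a common finite limit $-\kappa$. Moreover, there is $\delta>0$ such that every sequence of primal-dual points with
$$\pi_k-\hat\pi(k)=O(\log k),\qquad |r_k|+|s_k|=O(k^{-1/2}\log k)$$
satisfies
$$F_k=\ell_\infty-\kappa+O(k^{-\delta}),\qquad G_k=\ell_\infty+\kappa+O(k^{-\delta}).$$

*Proof.* Applying (3) in both directions gives $\hat\ell(2t)-\hat\ell(t)=O(1)$. So the expansion of $\hat\ell$ contains no positive power of $t$, and $\ell_\infty$ exists. The bounded semialgebraic functions $\langle\hat u,\hat r\rangle$ and $\langle\hat s,\hat y\rangle$ have limits $\kappa_1$ and $\kappa_2$.

By (A3), there is $\rho\in(0,1/2)$ such that these three functions, as well as $\hat u/\sqrt t$ and $\hat y/\sqrt t$, approach their limits with error $O(t^{-\rho})$. Hence, uniformly for $\theta\in[1/2,2]$,
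$$\hat u(\theta^2k)=\theta u_k+O(k^{1/2-\rho}),\qquad\hat y(\theta^2k)=\theta y_k+O(k^{1/2-\rho}).\tag{9}$$

Put $\epsilon_k:=k^{-\rho}\log k$. Applying (3) in both directions to $\pi_k$ and $\hat\pi(k)$ gives $\ell_k-\hat\ell(k)=O(k^{-1/2}\log^2k)$. Thus both $\ell_k$ and $\hat\ell(\theta^2k)$ equal $\ell_\infty+O(\epsilon_k)$.

Now apply (3) with $\pi=\hat\pi(\theta^2k)$ and $\pi'=\pi_k$, and then with the roles exchanged. Using (9), we obtain
$$(\theta-1)\Big(\langle u_k,r_k\rangle-\frac{\kappa_2}{\theta}\Big)\le C\epsilon_k,\qquad(\theta-1)\Big(\langle s_k,y_k\rangle-\frac{\kappa_1}{\theta}\Big)\le C\epsilon_k,$$
with $C$ independent of $\theta$ and $k$. The two choices $\theta=1\pm\sqrt{\epsilon_k}$ give
$$\langle u_k,r_k\rangle=\kappa_2+O(\sqrt{\epsilon_k}),\qquad\langle s_k,y_k\rangle=\kappa_1+O(\sqrt{\epsilon_k}).$$
Taking $\pi_k=\hat\pi(k)$ shows that $\kappa_1=\kappa_2$. The conclusion follows from $F_k=\ell_k+\langle u_k,r_k\rangle$ and $G_k=\ell_k-\langle s_k,y_k\rangle$. □

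We can now prove the main result.

**Theorem 2.** Let $f,g$ be proper, closed, convex and semialgebraic on $\mathbb R^n$, with $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$. Then the profile $\psi$ is either identically $-\infty$ or finite on $[0,\infty)$. For all $\gamma>0$, $\lambda\in(0,2)$ and $z_0\in\mathbb R^n$, the following statements hold.

1. If $\psi\equiv-\infty$, then $f(x_k)+g(y_k)\to-\infty$.

2. If $\psi$ is finite, put
$$\sigma_\gamma:=\operatorname*{argmin}_{\sigma\ge0}\Big\{\psi(\sigma)+\frac{\sigma^2}{\gamma}\Big\},\qquad V(\gamma):=\psi(\sigma_\gamma),\qquad W(\gamma):=\psi(\sigma_\gamma)+\frac{2\sigma_\gamma^2}{\gamma}.$$
Then, for some $\delta>0$,
$$f(x_k)+g(y_k)=V(\gamma)+O(k^{-\delta}),\qquad-f^*(u_k)-g^*(v_k)=W(\gamma)+O(k^{-\delta}).$$
Moreover,
$$\lim_k\frac{|x_k|}{\sqrt{2\lambda k}}=\lim_k\frac{\gamma|u_k|}{\sqrt{2\lambda k}}=\sigma_\gamma,\qquad x_k-y_k=\gamma(u_k+v_k)=O\Big(\frac{\log k}{\sqrt k}\Big).$$

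In both cases, $f(x_{k+1})+g(y_k)$ has the same limit as $f(x_k)+g(y_k)$.

*Proof.* Take $S$ and $\hat z$ from Theorem 1. Let $\alpha$ be the largest exponent of $S$, with $\alpha=0$ if $S=0$. The curve $\check\pi(t):=\pi(\hat z(t))$ is semialgebraic and is $O(t^\alpha)$. By (7) and (A3),
$$\check r(t)=\gamma\check s(t)=-\hat z'(t)/\lambda+O(1/t).\tag{10}$$

In this proof, $\pi_k$ denotes either of the sequences $(x_k,y_k,u_k,v_k)$ and $(x_{k+1},y_k,u_{k+1},v_k)$. Quantities with index $k$ refer to the chosen sequence. Since $\pi(\cdot)$ is Lipschitz, Lemma 2 gives for both choices
$$\pi_k-\check\pi(k)=O(\log k),\qquad|r_k|+|s_k|=O\big(k^{\alpha-1}+k^{-1/2}\log k\big).\tag{11}$$

*Case 1: $\alpha>1/2$.* Let $a:=\lim t^{-\alpha}\check x=\lim t^{-\alpha}\check y$ and $b:=\lim t^{-\alpha}\check u$. Then $a+\gamma b$ is the leading coefficient of $S$, so it is nonzero. Write $D:=\langle u,r\rangle+\langle s,y\rangle$. By (10),
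$$\check D(t)\sim-\frac{\alpha}{\lambda\gamma}|a+\gamma b|^2\,t^{2\alpha-1}.\tag{12}$$

Adding (3) to the same inequality with the roles exchanged gives
$$\langle u-u',r-r'\rangle+\langle s-s',y-y'\rangle\ge0.$$
Apply this to $\check\pi(2k)$ and $\pi_k$. All residuals are $O(k^{\alpha-1})$, and
$$u-u'=(2^\alpha-1)k^\alpha b+o(k^\alpha),\qquad y-y'=(2^\alpha-1)k^\alpha a+o(k^\alpha).$$
Therefore
$$D_k\le2^{-\alpha}\check D(2k)+o(k^{2\alpha-1}).$$
By (12), $D_k\to-\infty$. Since $s_k$ is bounded, (4) gives $F_k\to-\infty$.

Now fix $\sigma>0$ and put $\theta:=\epsilon t^{1/2-\alpha}$. If $\epsilon>0$ is small enough, the pair
$$(1-\theta)(x^0,x^0)+\theta(\check x(t),\check y(t))$$
is admissible for $R=\sqrt t$ and all large $t$. By convexity and (4), its value is at most $(f+g)(x^0)+\theta(\check D(t)+O(1))$. This tends to $-\infty$ by (12). Hence $\psi\equiv-\infty$.

*Case 2: $\alpha\le1/2$.* Put $R:=\sqrt{2\lambda t}$, so that $dR/dt=\lambda/R$. Let $a:=\lim\check x/R$ and $b:=\lim\check u/R$. These vectors may be zero. By (A3) and (10),
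$$\check x'=\frac{\lambda a+o(1)}{R},\qquad\check u'=\frac{\lambda b+o(1)}{R},\qquad\check r=\gamma\check s=-\frac{a+\gamma b+o(1)}{R}.$$
Consider the curve of primal-dual points
$$\hat\pi(t):=\big(\check x(t+1/\lambda),\ \check y(t),\ \check u(t+1/\lambda),\ \check v(t)\big).$$
The time shift separates $a$ from $b$ in the residuals:
$$\frac{\hat x}{R},\ \frac{\hat y}{R}\to a,\qquad\frac{\hat u}{R},\ -\frac{\hat v}{R}\to b,\qquad R\hat r\to-\gamma b,\qquad R\hat s\to-\frac a\gamma.\tag{13}$$

By (11), Lemma 3 applies to $\hat\pi$ and $\pi_k$. Together with (13), it gives $\kappa=\gamma|b|^2=|a|^2/\gamma$. Put
$$\bar\sigma:=|a|=\gamma|b|,\qquad V:=\ell_\infty-\kappa.$$
Then $F_k$ and $\hat F$ tend to $V$, while $G_k$ and $\hat G$ tend to $V+2\bar\sigma^2/\gamma$. For $F_k$ and $G_k$ the error is $O(k^{-\delta})$.

It remains to identify $\bar\sigma$ and $V$. If $\sigma>\bar\sigma$, then $(\hat x,\hat y)$ is admissible for large $R$ by (13). Hence
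$$\psi(\sigma)\le V\qquad(\sigma>\bar\sigma).\tag{14}$$
For every $\sigma>0$, inequality (5) at $\hat\pi(t)$ gives
$$m(\sigma,R)\ge\hat G-\sigma R|\hat s|-\sigma|\hat v|/R .$$
Letting $t\to\infty$, we obtain
$$\psi(\sigma)\ge V-\frac{2\bar\sigma}{\gamma}(\sigma-\bar\sigma).\tag{15}$$

So $\psi$ is finite, convex and continuous on $[0,\infty)$. By (14) and (15), $\psi(\bar\sigma)=V$. Inequality (15) now reads
$$\psi(\sigma)+\frac{\sigma^2}{\gamma}\ge\psi(\bar\sigma)+\frac{\bar\sigma^2}{\gamma}+\frac{(\sigma-\bar\sigma)^2}{\gamma}.$$
Thus $\bar\sigma=\sigma_\gamma$ and $V=V(\gamma)$. The remaining estimates follow from (11).

The two cases are exhaustive. The first gives $\psi\equiv-\infty$ and the second gives a finite $\psi$, so the theorem is proved. □

**Corollary 1.** In Theorem 2, suppose that $\psi$ is finite.

1. We have $d^*\le V(\gamma)\le W(\gamma)\le\psi(0)\le p^*$. The function $V$ is continuous and nonincreasing, with limits $\psi(0)$ at $0$ and $\inf\psi$ at $\infty$.
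2. If $\psi$ is constant, then $V(\gamma)=W(\gamma)=\psi(0)$ for every $\gamma$. Otherwise, $V(\gamma)<W(\gamma)$ for every $\gamma$.
3. Suppose that $\psi$ is not constant. Then $V(\gamma)=\inf\psi$ if and only if $\psi$ has a smallest minimizer $\sigma_0$ and its left derivative satisfies $\gamma\,|\psi'_-(\sigma_0)|\ge2\sigma_0$.
4. We have $W(\gamma)=p^*$ for some $\gamma$ if and only if $\psi(\sigma)=p^*-L\sigma$ near $0$ for some $L\ge0$. In that case $W(\gamma)=p^*$ for all small $\gamma$.

*Proof.* Extend $\psi$ by $+\infty$ to the negative axis. Then $\sigma_\gamma$ is characterized by
$$-2\sigma_\gamma/\gamma\in\partial\psi(\sigma_\gamma),\tag{16}$$
and $W(\gamma)$ is the value at $0$ of the corresponding supporting line. This gives the inequalities in 1. The proximal point $\sigma_\gamma$ is continuous and nondecreasing in $\gamma$. It tends to $0$ as $\gamma\to0$, and $\psi(\sigma_\gamma)\to\inf\psi$ as $\gamma\to\infty$. This proves 1.

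By (16), $\sigma_\gamma=0$ exactly when $0$ minimizes the nonincreasing function $\psi$. This proves 2.

If $\sigma_\gamma$ minimizes $\psi$, it must be the smallest minimizer $\sigma_0>0$. Since $\partial\psi(\sigma_0)=[\psi'_-(\sigma_0),0]$, assertion 3 follows from (16).

If $W(\gamma)=p^*$, the supporting line meets the graph of $\psi$ at $0$ and at $\sigma_\gamma$. So either $\sigma_\gamma=0$ and $\psi\equiv p^*$, or $\psi$ coincides with this line on $[0,\sigma_\gamma]$. Conversely, if $\psi(\sigma)=p^*-L\sigma$ near $0$, then $\sigma_\gamma=L\gamma/2$ for small $\gamma$, and $W(\gamma)=p^*$. □

Consider now the minimization of $\varphi(p)+\chi(q)$ subject to $Ap+Bq=c$. ADMM with penalty $1/\gamma$ is
$$\begin{aligned}
q_{k+1}&\in\operatorname*{argmin}_q\ \chi(q)+\tfrac1{2\gamma}|Ap_k+Bq-c+\omega_k|^2,\\
p_{k+1}&\in\operatorname*{argmin}_p\ \varphi(p)+\tfrac1{2\gamma}|Ap+Bq_{k+1}-c+\omega_k|^2,\\
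\omega_{k+1}&=\omega_k+Ap_{k+1}+Bq_{k+1}-c .
\end{aligned}$$

**Corollary 2.** Let $\varphi,\chi$ be proper, closed, convex and semialgebraic on Euclidean spaces. Assume that the problem is feasible and that the above minimizers exist. Put
$$\psi(\sigma):=\lim_{R\to\infty}\inf\{\varphi(p)+\chi(q):|Ap|\le\sigma R,\ |Ap+Bq-c|\le\sigma/R\}.$$
Then $\varphi(p_k)+\chi(q_k)$ tends to $-\infty$ if $\psi\equiv-\infty$, and to $\psi(\sigma_\gamma)$ otherwise.

*Proof.* We use the standard reduction of ADMM to (1). Let $f$ and $g$ be the closures of
$$x\mapsto\inf\{\varphi(p):Ap=x\},\qquad y\mapsto\inf\{\chi(q):c-Bq=y\}.$$
They are convex and semialgebraic. They are proper because the subproblems have finite minima.

Put $x_k:=Ap_k$, $y_k:=c-Bq_{k+1}$ and $z_{k+1}:=y_k-\omega_k$. Taking closures does not change the minimum values of the subproblems. Hence, for $k\ge1$,
$$x_k=\operatorname{prox}_{\gamma f}(z_k),\quad y_k=\operatorname{prox}_{\gamma g}(x_k+\omega_k),\quad f(x_k)=\varphi(p_k),\quad g(y_k)=\chi(q_{k+1}).$$
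Since $\omega_k=x_k-z_k$, this is (1) with $\lambda=1$.

For $\sigma'<\sigma$, the infimum in the statement lies between $m(\sigma,R)$ and $m(\sigma',R)$. The profile of $(f,g)$ is continuous or identically $-\infty$, so the two profiles coincide. Apply Theorem 2 to $f(x_{k+1})+g(y_k)$. □

## 4 Approximate optimality conditions for a constrained vector minimization problem

We turn to a finite-dimensional version of the problem studied in [10]:
$$(P_1)\qquad\min\ \Phi(x)\quad\text{subject to}\quad x\in C,\quad h_i(x)\in-Z_i^+\quad(i=1,\dots,p).$$
Here $X,Y,Z_i$ are Euclidean spaces and $Y_+\subset Y$ is a convex cone with nonempty interior. The set $C\subset X$ and the cones $Z_i^+\subset Z_i$ are closed, convex and semialgebraic. The mappings $\Phi:X\to Y$ and $h_i:X\to Z_i$ are continuous, semialgebraic, and convex with respect to $Y_+$ and $Z_i^+$. We assume that $(P_1)$ is feasible.

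A feasible point $\bar x$ is *weakly $\varepsilon$-efficient* if no feasible $x$ satisfies $\Phi(\bar x)-\varepsilon-\Phi(x)\in\operatorname{int}Y_+$.

Put $h:=(h_1,\dots,h_p)$ and $Z_+:=\prod_iZ_i^+$, and fix a nonzero $y^*$ in the dual cone $Y_+^*$. We use sequential conditions with approximate subdifferentials taken at $\bar x$, as in [11].

**Definition 3.** Let $\bar x$ be feasible and $\varepsilon\in Y$. Sequences $x_k^*,c_k^*\in X$ and $\mu_k\in Z_+^*$ *certify* $(\bar x,\varepsilon)$ if there exist $\alpha_k,\beta_k\ge0$ with
$$\begin{cases}
x_k^*\in\partial_{\alpha_k}(y^*\circ\Phi+\mu_k\circ h)(\bar x),\qquad c_k^*\in N_{\beta_k}(\bar x,C),\\[2pt]
x_k^*+c_k^*\to0,\qquad\limsup_k\big(\alpha_k+\beta_k-\langle\mu_k,h(\bar x)\rangle\big)\le\langle y^*,\varepsilon\rangle .
\end{cases}$$

Adding the two approximate subgradient inequalities and passing to the limit gives $\langle y^*,\Phi(x)\rangle\ge\langle y^*,\Phi(\bar x)-\varepsilon\rangle$ for every feasible $x$. So a certified point is weakly $\varepsilon$-efficient.

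We apply (1) to
$$f(x,\zeta):=\langle y^*,\Phi(x)\rangle+\delta_{Z_+}(\zeta-h(x)),\qquad g:=\delta_{C\times(-Z_+)},\tag{17}$$
and write $u_k=(x_k^*,-\mu_k)$ and $v_k=(c_k^*,\zeta_k^*)$. Here $p^*$ is the infimum of $y^*\circ\Phi$ on the feasible set.

**Theorem 3.** Under the assumptions of this section, suppose that the profile of (17) is finite. Then the computed sequences $(x_k^*,c_k^*,\mu_k)$ certify $(\bar x,\varepsilon)$ if and only if
$$\langle y^*,\Phi(\bar x)-\varepsilon\rangle\le W(\gamma).$$
There is a step size for which they certify all pairs with $\langle y^*,\Phi(\bar x)-\varepsilon\rangle\le p^*$ if and only if $\psi(\sigma)=p^*-L\sigma$ near $0$ for some $L\ge0$.

*Proof.* Since $f^*(u_k)$ and $g^*(v_k)$ are finite, we have $\mu_k\in Z_+^*$ and
$$f^*(u_k)=(y^*\circ\Phi+\mu_k\circ h)^*(x_k^*),\qquad g^*(v_k)=\delta_C^*(c_k^*).$$
The smallest possible tolerances in Definition 3 are therefore
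$$\alpha_k=\langle y^*,\Phi(\bar x)\rangle+\langle\mu_k,h(\bar x)\rangle+f^*(u_k)-\langle x_k^*,\bar x\rangle,\qquad\beta_k=g^*(v_k)-\langle c_k^*,\bar x\rangle .$$
By Theorem 2, $x_k^*+c_k^*\to0$ and
$$\alpha_k+\beta_k-\langle\mu_k,h(\bar x)\rangle\to\langle y^*,\Phi(\bar x)\rangle-W(\gamma).$$
This proves the first assertion.

Since $y^*\ne0$, some pair satisfies $\langle y^*,\Phi(\bar x)-\varepsilon\rangle=p^*$. So all the stated pairs are certified exactly when $W(\gamma)=p^*$. Apply Corollary 1(4). □

## 5 Applications to multiobjective fractional and semidefinite programming problems

Under the constraints of $(P_1)$, consider
$$(P_2)\qquad\min\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_l(x)}{g_l(x)}\Big).$$
The functions $f_j,-g_j:X\to\mathbb R$ are convex and semialgebraic, and $g_j>0$ on the feasible set. Let $\bar x$ be feasible, and let $\varepsilon\in\mathbb R^l_+$ satisfy $\nu_j:=f_j(\bar x)/g_j(\bar x)-\varepsilon_j\ge0$ for all $j$.

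Following [7, 10], put $\Phi_j:=f_j-\nu_jg_j$ and $\bar\varepsilon:=\Phi(\bar x)$. The point $\bar x$ is weakly $\varepsilon$-efficient for $(P_2)$ exactly when no feasible $x$ has $\Phi_j(x)<0$ for all $j$. This is weak $\bar\varepsilon$-efficiency for $\Phi$. Theorem 3 therefore gives the following result.

**Corollary 3.** Let $y^*\in\mathbb R_+^l\setminus\{0\}$, and suppose that the profile of (17) is finite. The computed multipliers certify $(\bar x,\bar\varepsilon)$ if and only if $W(\gamma)\ge0$. In that case $\bar x$ is weakly $\varepsilon$-efficient for $(P_2)$.

Next, let $\mathcal A$ be an affine subspace of the space $\mathbb S^n$ of symmetric matrices, with the Frobenius norm. The semidefinite program
$$(P_3)\qquad\min\{\langle M,X\rangle:X\in\mathcal A\cap\mathbb S^n_+\}$$
is $(P_0)$ with $f=\delta_{\mathbb S_+^n}$ and $g=\langle M,\cdot\rangle+\delta_{\mathcal A}$. Theorem 2 applies whenever it is feasible. If its singularity degree [17, 8] is at most one, the error of the limit is $O(\gamma)$, even when the duality gap is infinite.

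**Corollary 4.** Let $p^*$ be finite in $(P_3)$. Suppose that there exist $Z\in\mathbb S^n_+$ orthogonal to every element of $\mathcal A$, and a feasible $X^0$, with $\operatorname{rank}X^0+\operatorname{rank}Z=n$. Then $\psi$ is finite, and there is $L\ge0$ such that
$$p^*-L^2\gamma/2\le V(\gamma)\le W(\gamma)\le p^*\qquad(\gamma>0).$$

*Proof.* Write matrices in blocks according to $\ker Z\oplus\operatorname{ran}Z$. Let $K$ be the cone of positive semidefinite matrices supported on the first diagonal block. Then $X^0$ lies in the relative interior of $K$, and every feasible point lies in $K$. By Fenchel's theorem [14, Theorem 31.1], there is $U$ such that
$$\langle M,Y\rangle\ge p^*+\langle U,X'-Y\rangle\qquad(X'\in K,\ Y\in\mathcal A).$$

Let $X\in\mathbb S_+^n$ and $Y\in\mathcal A$ be admissible. Since $\langle Z,X\rangle=\langle Z,X-Y\rangle$, we have $\operatorname{tr}X_{22}\le C_1\sigma/R$ for a constant $C_1$. As in [17], positive semidefiniteness gives
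$$|X_{12}|^2\le\operatorname{tr}X_{11}\operatorname{tr}X_{22}\le\sqrt n\,C_1\sigma^2.$$
Taking for $X'$ the first diagonal block of $X$, we obtain $\psi(\sigma)\ge p^*-L\sigma$ for a constant $L$.

So $\psi(0)=p^*$, and by convexity all slopes of $\psi$ are at least $-L$. By (16), $\sigma_\gamma\le L\gamma/2$, and the estimate follows. □

We end with three examples. The first two account for the two kinds of behavior reported in [16, Section 6].

**Example 1 (a threshold).** Consider the standard problem (see [8, 16])
$$\min\{X_{22}:\ X\in\mathbb S_+^3,\ X_{33}=0,\ X_{22}+2X_{13}=1\},$$
for which $p^*=1$ and $d^*=0$.

An admissible pair in $\operatorname{dom}f\times\operatorname{dom}g$ satisfies $X_{11}\le\sigma R$ and $X_{33}\le\sigma/R$. Hence $X_{13}\le\sigma$. Also $X_{22}\ge0$, so $\psi(\sigma)\ge\max(1-2\sigma,0)$.

Conversely, let $0<\tau<\min(\sigma,1/2)$ and take
$$X=\begin{pmatrix}\tau R&0&\tau\\0&1-2\tau&0\\ \tau&0&\tau/R\end{pmatrix}.$$
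Let $Y$ be $X$ with its $(3,3)$ entry replaced by $0$. This pair is admissible for large $R$. Hence $\psi(\sigma)=\max(1-2\sigma,0)$ and $\sigma_\gamma=\min(\gamma,1/2)$, which gives
$$V(\gamma)=\max(1-2\gamma,\,0),\qquad W(\gamma)=\min\Big(1,\frac1{2\gamma}\Big).$$
The primal values converge to $d^*$ exactly when $\gamma\ge1/2$. The dual values converge to $p^*$ exactly when $\gamma\le1/2$.

**Example 2 (every profile occurs).** Let $\Psi:[0,\infty)\to\mathbb R$ be continuous, convex and nonincreasing. Put $f(x)=\Psi(\sqrt{x_1x_2})$ on $\mathbb R^2_+$ and $f=+\infty$ elsewhere. Let $g$ be the indicator function of $\{x_1=0\}$. Directly from (2), $\psi=\Psi$.

Suppose that $\Psi$ is not constant, and put $\sigma=\sigma_\gamma>0$ and $R=\sqrt{2\lambda t}$. By (16) and the inequality $2\sqrt{x_1x_2}\le Rx_1+x_2/R$,
$$u:=-\frac\sigma\gamma\Big(R,\frac1R\Big)\in\partial f(x)\quad\text{at}\quad x:=\Big(\frac\sigma R,\sigma R\Big).$$
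The curve $\hat z(t):=x+\gamma u=\sigma(R-1/R)(-1,1)$ satisfies $r(\hat z)=(\sigma/R)(1,-1)$. So (7) holds. Moreover, $\pi(\hat z(t))$ is a semialgebraic curve with constant primal value $\Psi(\sigma)$.

By Lemmas 2 and 3, $f(x_k)+g(y_k)\to\Psi(\sigma_\gamma)$ from every starting point, even when $\Psi$ is not semialgebraic. For $\Psi(\sigma)=e^{-\sigma}$, the limit is $e^{-\sigma_\gamma}$, where $\sigma_\gamma e^{\sigma_\gamma}=\gamma/2$. It lies strictly between $d^*=0$ and $p^*=1$ for every $\gamma$.

**Example 3 (a fractional problem).** We take a constraint from [10, Example 1], now with $C=\mathbb R^2$:
$$\min\Big(\frac{x_1+1}{x_2+1},\ \frac{x_1+x_2}{x_2+1}\Big)\quad\text{subject to}\quad\sqrt{x_1^2+x_2^2}-x_2\le0 .$$
Let $\bar x=(0,1)$, $\varepsilon=0$ and $y^*=(\frac12,\frac12)$. Then $\nu=(\frac12,\frac12)$, $\langle y^*,\Phi(x)\rangle=x_1$ and $p^*=0$.

On the domain of $f$ in (17), we have $\zeta\ge0$ and $x_1^2\le2x_2\zeta+\zeta^2$. For admissible pairs of finite value, this gives $x_1^2\le2\sigma^2+\sigma^2/R^2$. The points $(-\sqrt2\,\tau,\tau R,\tau/R)$ with $0<\tau<\sigma$ show that the bound is asymptotically attained. Hence
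$$\psi(\sigma)=-\sqrt2\,\sigma,\qquad d^*=-\infty,\qquad V(\gamma)=-\gamma,\qquad W(\gamma)=0.$$
For every step size, the objective values converge to a number below the optimal value. By Corollary 3, the multipliers of the same run nevertheless certify that $\bar x$ is weakly efficient.

## 6 Conclusion

For feasible semialgebraic convex problems in finite dimension, the objective values of the Douglas–Rachford method always have a limit in $[-\infty,p^*]$. The same holds for ADMM when its subproblems are solvable. When the gap profile is finite, one proximal step on it gives the primal and dual limits. The dual limit determines which approximate solutions the computed multipliers certify.

We have not addressed infeasible problems, the dual values when $\psi\equiv-\infty$, or the convergence of the points $x_k$ when the profile is constant.

## References

[1] Bauschke, H.H. and Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

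[2] Bauschke, H.H., Douglas, G.R. and Moursi, W.M. *On a result of Pazy concerning the asymptotic behaviour of nonexpansive mappings*, J. Fixed Point Theory Appl. 18 (2016), 297–307.

[3] Bauschke, H.H. and Moursi, W.M. *On the Douglas–Rachford algorithm for solving possibly inconsistent optimization problems*, arXiv:2106.11547 (2021).

[4] Bewley, T. and Kohlberg, E. *The asymptotic solution of a recursion equation occurring in stochastic games*, Math. Oper. Res. 1 (1976), 321–336.

[5] Bochnak, J., Coste, M. and Roy, M.-F. *Real Algebraic Geometry*, Springer, 1998.

[6] Bolte, J., Gaubert, S. and Vigeral, G. *Definable zero-sum stochastic games*, Math. Oper. Res. 40 (2015), 171–191.

[7] Dinkelbach, W. *On nonlinear fractional programming*, Manage. Sci. 13 (1967), 492–498.

[8] Drusvyatskiy, D. and Wolkowicz, H. *The many faces of degeneracy in conic optimization*, Found. Trends Optim. 3 (2017), 77–170.

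[9] Eckstein, J. and Bertsekas, D.P. *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program. 55 (1992), 293–318.

[10] Ed-dahdah, A., Laghdir, M., Echchaabaoui, M. and Mabrouk, M. *Sequential approximate optimality conditions for a constrained convex vector minimization problem and application to multiobjective fractional programming problem*, Iran. J. Numer. Anal. Optim. 15(2) (2025), 676–703.

[11] Jeyakumar, V., Lee, G.M. and Dinh, N. *New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs*, SIAM J. Optim. 14 (2003), 534–547.

[12] Lions, P.-L. and Mercier, B. *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal. 16 (1979), 964–979.

[13] Pazy, A. *Asymptotic behavior of contractions in Hilbert space*, Israel J. Math. 9 (1971), 235–240.

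[14] Rockafellar, R.T. *Convex Analysis*, Princeton University Press, 1970.

[15] Ryu, E.K. *Cosmic divergence, weak cosmic convergence, and fixed points at infinity*, J. Fixed Point Theory Appl. 20 (2018), 109.

[16] Ryu, E.K., Liu, Y. and Yin, W. *Douglas–Rachford splitting and ADMM for pathological convex optimization*, Comput. Optim. Appl. 74 (2019), 747–778.

[17] Sturm, J.F. *Error bounds for linear matrix inequalities*, SIAM J. Optim. 10 (2000), 1228–1248.

[18] Thibault, L. *Sequential convex subdifferential calculus and sequential Lagrange multipliers*, SIAM J. Control Optim. 35 (1997), 1434–1444.

[19] Tsuchiya, T., Lourenço, B.F., Muramatsu, M. and Okuno, T. *A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms*, Math. Program. 200 (2023), 531–568.
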